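# Kernels for Uniform Learning Convergence: An Exact Threshold Beyond Coulomb's Law

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask for which kernels sample-based learning drives the model density to a fixed reference density in the maximum norm. We work on the torus, with a class of kernels that includes the Coulomb kernel and all more singular Riesz kernels. Let $Q(r)$ be the flux of the kernel's force through a sphere of radius $r$. We prove that learning converges uniformly from every initial distribution if and only if $\int_0 dr/(rQ(r))<\infty$. In that case one bound serves all initial distributions, and the reference density may vanish. The Coulomb kernel misses the condition by a logarithm. We also show that convergence is exponential for positive reference densities, and polynomial for general ones if the kernel follows a power law.**

## I. Introduction

A generative model can be fitted by treating model samples and data as opposite charges and moving the model samples along the resulting field. Hochreiter and Obermayer [13] asked which interaction kernel $k$ should be used. Their criterion was uniform convergence of the density difference to zero. Their main theorem states that this forces $k$ to solve a Poisson equation, and for the Coulomb kernel they derived the rate $1/t$.

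The analysis in [13] uses an idealized equation in which charges of both signs move and cancel. In the learning rule itself the data stay fixed. For infinitely many freely moving samples, the model density $\mu$ and the reference density $\nu$ then obey

$$\partial_t\mu+\nabla\cdot(\mu E)=0,\qquad E=-\nabla k*\rho,\qquad \rho=\mu-\nu. \tag{1}$$

Later work has concentrated on this equation, the gradient flow of the maximum mean discrepancy [2], and we do the same.

For the Coulomb kernel, Boufadène and Vialard [3] proved exponential decay of the energy for positive Hölder densities. Chizat, Colombo, Colombo and Fernández-Real [7] and Chodron de Courcel and Rosenzweig [8] removed the lower bound on the initial density from this energy estimate. For smoother kernels, see [7], [14], [15]. The strongest global result in the maximum norm that we know of is [7, Theorem 1.2(ii)]. It concerns the Coulomb kernel and requires that both densities be bounded above and away from zero and that $\nu$ be Dini continuous. Some assumption on the initial density is needed there, because empty regions shrink but never close.

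Here we replace the necessary condition of [13] by a necessary and sufficient one for (1). Within the class of Definition 1, learning converges uniformly from every start if and only if

$$\int_0^{1/4}\frac{dr}{r\,Q(r)}<\infty, \tag{2}$$

where $Q(r)$ is the charge that a sample appears to carry from distance $r$. Under Coulomb's law $Q$ is bounded, so (2) fails. Under (2), the initial distribution may have atoms and holes, the reference density may vanish on open sets, and the error bound does not depend on the initial distribution. To our knowledge, no kernel was previously known to have this property.

For singular kernels, (1) is a porous medium equation with nonlocal pressure [5], [12] and a drift (cf. [6]). From Caffarelli, Soria and Vázquez [4] we borrow truncated entropies and the use of De Giorgi iteration. Their iteration rests on a Sobolev inequality with a gain in the exponent, which is not available near the threshold (2). We use instead exponential weights whose slope is tied to $Q$.

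## II. Energy, Field and Learning Dynamics

Let $T=\mathbb R^d/\mathbb Z^d$, $d\ge1$, and let $|z|$ be the distance from $z$ to $0$. The Coulomb kernel $G$ solves $-\Delta G=\delta_0-1$. It satisfies $|\nabla^iG(z)|\le C|z|^{2-d-i}$ for $i=1,2,3$. For an even function $J\ge0$ put

$$Lf(x)=\mathrm{p.v.}\!\int (f(x)-f(y))J(x-y)\,dy,$$

$$\mathcal B(f,u)=\tfrac12\iint (f(x)-f(y))(u(x)-u(y))J(x-y)\,dx\,dy,$$

and $\mathcal B(f)=\mathcal B(f,f)$. We consider kernels with $-\Delta k*f=Lf$, that is,

$$4\pi^2|n|^2\hat k(n)=\psi(n):=\int(1-\cos 2\pi n\cdot z)J(z)\,dz,\qquad \hat k(0)=0. \tag{3}$$

Away from the origin $\Delta k=J$. The Coulomb kernel has $J=1$.

*Definition 1 (Admissible kernel):* The kernel (3) is **admissible** if $C_0^{-1}j(|z|)\le J(z)\le C_0\,j(|z|)$ for a constant $C_0$ and a positive nonincreasing function $j$, and one of the following holds.

(A) $\int|z|^\gamma J<\infty$ for some $\gamma\in(0,1)$.

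(B) $j(r)=r^{-d-\alpha}$ for some $\alpha\in(0,2)$. In this case we fix $\gamma\in(\alpha,2)$.

We call $Q(r)=\int_{|z|>r}J$ the **effective charge**. By Gauss's theorem it is the flux of $-\nabla k$ through the sphere of radius $r$.

A **reference density** is a probability density $\nu$ with $\|\nu\|_*:=\|\nabla\nu\|_\infty+\|L\nu\|_\infty<\infty$. Every $C^2$ density qualifies, and in case (A) so does every Lipschitz density. Unless stated otherwise, constants $c,C>0$ depend only on $d$, $k$ and an upper bound for $\|\nu\|_*$.

The **energy** and the **dissipation** are

$$F=\tfrac12\sum_n\hat k(n)|\hat\rho(n)|^2,\qquad I=\int\mu|E|^2 .$$

Note that $\nabla\cdot E=L\rho$. Put $J_0=\inf J>0$. For $0<r\le1$ and $n\neq0$, Definition 1 gives

$$Q(r)+r^{-2}\!\int_{|z|<r}|z|^2J\le Cr^{-\gamma},\qquad J_0\le\psi(n)\le C|n|^\gamma. \tag{4}$$

If $f$ is a nondecreasing function of $u$, then

$$\mathcal B(f,u)\ge J_0\Big(\int fu-\int f\int u\Big). \tag{5}$$

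With $\vartheta=d/(d+2-\gamma)<1$ we also have

$$2J_0F\le\|E\|_2^2\le C\mathcal B(\rho),\qquad F\le C\|\rho\|_1^{2-2\vartheta}\|\rho\|_2^{2\vartheta}. \tag{6}$$

The first part follows from Parseval's identity and (4). For the second, optimize $F\le C(N^d\|\rho\|_1^2+N^{\gamma-2}\|\rho\|_2^2)$ over $N\ge1$.

A **solution** is a weakly continuous curve of probability measures $(\mu_t)_{t\ge0}$ such that, on each compact subinterval of $(0,\infty)$, the densities are bounded, $\mathcal B(\mu_t)$ is integrable, and (1) holds in the sense of distributions. We neither use nor claim uniqueness. The proofs of all lemmas are in the Appendix.

*Lemma 1 (Field):* In case (A), $\nabla k\in L^p$ for some $p>1$. In case (B), if $\mu$ is bounded and $\mathcal B(\mu)<\infty$, then almost everywhere

$$|E(x)|\le C+C\int|x-y|\,|\mu(x)-\mu(y)|\,J(x-y)\,dy. \tag{7}$$

*Lemma 2 (Chain rule):* Let $\mu$ be a solution, and let $\chi(t,x)$ and $g(t,x)$ be Lipschitz with $\inf g>0$. Let $\beta$ be smooth on $[0,\infty)$, or one of the functions
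$$\beta^\pm(r)=(r\log r-r+1)\mathbf 1_{\{\pm(r-1)>0\}}.$$
Put $h=g\beta(\mu/g)$, $P=\mu\beta'(\mu/g)-h$ and $D_t=\partial_t+E\cdot\nabla$. Then $\int\chi h$ is locally absolutely continuous for $t>0$, and

$$\frac d{dt}\int\chi h=\int h\,D_t\chi-\int\chi P\,D_t\log g-\mathcal B(\chi P,\rho). \tag{8}$$

For $\beta=\beta^\pm$ and $f=(\pm(\mu-g))_+$, elementary calculus gives

$$P=\pm f,\qquad \frac{f^2}{2\max(\mu,g)}\le h\le\frac{f^2}{g}. \tag{9}$$

*Theorem 1 (Existence and energy balance):* Let $k$ be admissible, let $\nu$ be a reference density, and put $M=1+\|L\nu\|_\infty/J_0$. Every solution satisfies

$$\dot F=-I,\qquad \|\mu_t\|_\infty\le M+\frac1{J_0t}\qquad(t>0). \tag{10}$$

A solution exists for every probability measure $\mu_0$. If $\mu_0$ is smooth, it can be chosen bounded on $[0,\infty)\times T$ and invariant under all maps $x\mapsto x_*\pm x$ that preserve $\mu_0$ and $\nu$.

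**Proof.** Both $E$ and $\mu E$ are locally square integrable in $(t,x)$. Hence the series for $F$ can be differentiated termwise, which gives $\dot F=-I$.

Apply (8) with $\chi=g=1$ and $\beta=r^l$ for an integer $l\ge2$. By (5) and Jensen's inequality, $X=\|\mu\|_l$ satisfies
$$\dot X\le-(1-1/l)J_0X(X-M).$$
Integrating and letting $l\to\infty$ proves (10).

Now let $\mu_0$ be smooth. Let $L_\varepsilon,\mathcal B_\varepsilon$ correspond to $\min(J,1/\varepsilon)$, where $\varepsilon\le1/J_0$, and let $\varphi_\varepsilon$ be an even mollifier. Consider
$$\partial_t\mu+\nabla\cdot(\mu E_\varepsilon)=\varepsilon\Delta\mu,\qquad E_\varepsilon=-\nabla G*(L_\varepsilon\mu-\varphi_\varepsilon*L\nu).$$
The affine map $\mu\mapsto E_\varepsilon$ is continuous on every $C^l$, $l\ge0$. Semilinear parabolic theory therefore gives a unique smooth solution, which continues as long as it is bounded. It is a probability density and inherits the stated symmetries. At a spatial maximum $\partial_t\mu\le-J_0\mu(\mu-M)$, so $\mu\le\max(\|\mu_0\|_\infty,M)$ for all time. Moreover, for $N\ge1$,
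$$\frac d{dt}\int\mu\log\mu\le C-\mathcal B_\varepsilon(\mu),\qquad \sum_{|n|\ge N}|\hat E_\varepsilon(n)|^2\le CN^{\gamma-2}(1+\mathcal B_\varepsilon(\mu)).$$
Thus each Fourier coefficient of $\mu$ is equicontinuous in time. Along a subsequence $\varepsilon\to0$ these coefficients converge locally uniformly, and the tail bound gives $E_\varepsilon\to E$ strongly in $L^2_{\rm loc}$. The limit solves (1), and $\mathcal B(\mu_t)$ is locally integrable by Fatou's lemma.

For general $\mu_0$, take solutions with mollified initial data. They obey (10). Adding the identities (8) for $\beta^+$ and $\beta^-$ shows that they also obey the entropy bound above. So the same compactness argument applies on $(0,\infty)$. For $t\le1$, (6) and (10) give $F(t)\le Ct^{-\vartheta}$, and hence
$$\int_t^{2t}\!\!\int\mu|E|\le (tF(t))^{1/2}\le Ct^{(1-\vartheta)/2}.$$
Summing over dyadic intervals gives equicontinuity of the Fourier coefficients at $t=0$. The limit therefore starts at $\mu_0$. ■

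## III. Uniformly Convergent Kernels and Speed of Learning

*Definition 2 (Uniform convergence, after [13]):* A solution **converges uniformly with bound $U$** if $\|\rho_t\|_\infty\le U(t)$ for all $t>0$, where $U$ decreases strictly to zero.

The argument of [13] starts from the requirement that $\nabla\cdot E$ and $\rho$ have the same sign at a global extremum of $\rho$. Every admissible kernel meets this requirement, since $L\rho\ge J_0\rho$ at a maximum of a smooth $\rho$ with mean zero. What separates these kernels is whether they close holes in finite time.

*Theorem 2 (Integral test):* For an admissible kernel the following are equivalent.

(i) Condition (2) holds.

(ii) For every reference density $\nu$, all solutions converge uniformly with a common bound $U$, which depends on $\nu$ only through an upper bound for $\|\nu\|_*$.

(iii) For $\nu=1$, every solution with smooth initial density satisfies $\|\rho_t\|_\infty\to0$.

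If (2) fails, there is a solution with $\nu=1$ and smooth initial density such that $\|\rho_t\|_\infty\ge1$ for all $t$.

Sufficiency rests on two lemmas. The first holds for every admissible kernel.

*Lemma 3 (Convergence in $L^1$):* Let $0\le\delta\le1$ and $\lambda=\delta+\min\nu>0$. Every solution satisfies, for $t\ge2$,

$$\|\rho_t\|_1^2\le C\big(\delta^2+\lambda^{-1}e^{-J_0\lambda t/4}+\lambda^{-3}F(t/2)\big). \tag{11}$$

Moreover, $\|\rho_t\|_1\le Ct^{-1/25}$ for every reference density.

*Lemma 4 (From $L^1$ to $L^\infty$):* Assume (2). For each $\delta\in(0,1]$ there is $\theta>0$, depending only on $\delta$, $d$, $k$ and a bound for $\|\nu\|_*$, with the following property. If $t_0\ge2$ and a solution has $\|\rho_t\|_1\le\theta$ on $[t_0-1,t_0]$, then $\|\rho_{t_0}\|_\infty\le5\delta$. In case (B) one can take $\theta=c\,\delta^{1+12d/\alpha}$.

**Proof of Theorem 2.** Lemmas 3 and 4 together with (10) show that (i) implies (ii). Clearly (ii) implies (iii).

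Suppose that (2) fails. Then we are in case (A), because (B) gives $Q(r)\ge cr^{-\alpha}$ for $r\le1/4$. Put
$$\omega(r)=\int\min(|z|,r)J(z)\,dz=\int_0^rQ,\qquad N=\frac1{1-\gamma}.$$
Splitting the last integral at $r^N$ and using (4), we get for $r\le1/4$
$$\omega(r)\le Cr+rQ(r^N)\le CrQ(r^N).$$
The substitution $r\mapsto r^N$ preserves the divergence in (2). Therefore $\Theta(r)=\int_r^{1/4}ds/\omega(s)$ tends to infinity as $r\to0$.

Take $\nu=1$ and a smooth even density $\mu_0$ that depends only on $x_1$ and vanishes for $|x_1|\le1/4$. Theorem 1 gives a bounded solution with the same symmetries. Its field is continuous in $x$ by Lemma 1 and has the form $(V(t,x_1),0,\dots,0)$ with $V$ odd.

For the slab $H=\{|x_1|<r\}$, $r\le1/4$, we have
$$\|L\mathbf 1_H\|_1\le\int\min(2|z|,4r)J(z)\,dz\le4\omega(r).$$
Integrating the mollified identity $\nabla\cdot E=L\rho$ over $H$ and passing to the limit gives $2V(t,r)=\int\rho\,L\mathbf 1_H$. Hence $|V(t,r)|\le K\omega(r)$, where $K=2\sup_t\|\rho_t\|_\infty$.

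Define $\phi=\min\{1,(\Theta(|x_1|)-Kt)_+\}$ for $|x_1|<1/4$, and $\phi=0$ elsewhere. On bounded time intervals $\phi$ is Lipschitz and equals $1$ near $\{x_1=0\}$. It satisfies $D_t\phi\le0$ almost everywhere, so
$$\int\phi(t)\mu_t\le\int\phi(0)\mu_0=0.$$
Thus $\mu_t$ vanishes on an open slab at every time, and $\|\rho_t\|_\infty\ge1$. ■

*Corollary 1 (Riesz kernels):* Let $\hat k(n)=(2\pi|n|)^{-2s}$. If $0<s<1$, statement (ii) holds. If $s\ge1$, $\min\nu>0$ and $\mu_0$ vanishes on a ball, then no bounded distributional solution of (1) converges uniformly.

**Proof.** For $s<1$ we have $L=(-\Delta)^{1-s}$, whose kernel is $J(z)=c\sum_{n\in\mathbb Z^d}|z+n|^{-d-2+2s}$. This is case (B) with $\alpha=2-2s$, so (2) holds.

The second statement is the known persistence of holes (cf. [7], [14]). For $s\ge1$, $\Delta k$ is a finite measure. So $E=\nabla G*(\Delta k*\rho)$ is log-Lipschitz and generates a flow of homeomorphisms. A nonnegative solution of a continuity equation with bounded field is carried by its integral curves [1, Theorem 8.2.1]. Hence $\mu_t$ vanishes on an open set, and $\|\rho_t\|_\infty\ge\min\nu$. ■

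The last argument also rules out all smooth kernels, among them periodic Gaussian and Plummer kernels. We turn to the speed of learning.

*Theorem 3 (Rates):* Let $k$ be admissible and satisfy (2).

(a) If $\min\nu>0$, all solutions satisfy $\|\rho_t\|_\infty\le Ce^{-ct}$ for $t\ge1$. Here the constants also depend on $\min\nu$.

(b) In case (B), for every reference density, all solutions satisfy $\|\rho_t\|_\infty\le Ct^{-\alpha/(25(\alpha+12d))}$ for $t\ge1$.

(c) There is $\eta<1$ such that, for each large $t$, some solution has $\|\rho_t\|_\infty\ge ct^{-\eta}$. The initial density is fixed and smooth, and the reference density is taken from a fixed bounded subset of $C^2$.

By (c), the rate $1/t$ cannot hold uniformly over such reference densities when the data stay fixed. We do not claim that the exponent in (b) is sharp.

**Proof.** Part (b) follows from Lemmas 3 and 4.

For (a), put $\lambda=\min\nu$ and choose $t_1$ with $U(t_1)\le\lambda/2$. After time $t_1$ we have $\mu\ge\lambda/2$, so (6) and (10) give $\dot F\le-\lambda J_0F$. Then (11) with $\delta=0$ gives $\|\rho_t\|_1\le Ce^{-ct}$. In case (B), Lemma 4 finishes the proof.

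In case (A), Lemma 1 and interpolation between $L^1$ and $L^\infty$ give $\|E_t\|_\infty\le Ce^{-ct}$. Let $a(t)=\frac\lambda2e^{-c'(t-t_2)}$ with $c'=\min(c,\lambda J_0/4)$. For $t\ge t_2$ apply (8) with $\chi=1$, $g=\nu\pm a(t)$ and $\beta^\pm$. By (5) and (9),
$$\frac d{dt}\int h\le\Big(\frac2\lambda\big(|\dot a|+\|E\|_\infty\|\nabla\nu\|_\infty\big)-J_0a\Big)\int f .$$
If $t_2\ge t_1$ is large enough, the bracket is nonpositive for all $t\ge t_2$. Since $h=0$ at time $t_2$, it remains zero. This means $\|\rho_t\|_\infty\le a(t)$.

For (c), fix a smooth density $\mu_0$ vanishing on $\{|x|\le1/4\}$, and a smooth probability density $\varphi$ supported in the unit ball of $\mathbb R^d$. For $r<1/8$ put
$$m=r^{d+2},\qquad \nu=(1-m)\mu_0+r^2\varphi(x/r).$$
These densities are bounded in $C^2$. By (6), $F(0)\le Cmr^{2+\kappa}$ with $\kappa=d(1-\vartheta)>0$. Along the bounded solution of Theorem 1, $F$ is continuous at $0$ because $\hat k(n)\to0$.

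Let $\zeta$ be a smooth cutoff equal to $1$ on $\{|x|\le1/8\}$ and supported in $\{|x|<1/4\}$. From $\frac d{dt}\int\zeta^2\mu\le C(I\int\zeta^2\mu)^{1/2}$ we get $\int\zeta^2\mu_t\le CtF(0)$. This is at most $m/2$ at $t=cr^{-2-\kappa}$. Since $\nu$ gives mass $m$ to $\{|x|<r\}$, we obtain
$$\|\rho_t\|_\infty\ge cr^2\ge ct^{-2/(2+\kappa)}.\qquad\blacksquare$$

## IV. Examples: Kernels Near the Threshold

### A. Logarithmic Corrections to Coulomb's Law

For $p>0$ let $J(z)=|z|^{-d}\log^{p-1}(e\sqrt d/|z|)$. This kernel is admissible of type (A), and $Q(r)$ is comparable to $\log^p(1/r)$ for small $r$. Its mean radial force is therefore comparable to
$$r^{1-d}\log^p(1/r).$$
By Theorem 2, learning converges uniformly from every start **if and only if $p>1$**.

### B. The Coulomb Kernel with a Positive Initial Density

The Coulomb kernel does converge uniformly when the initial density is bounded below. The next statement removes both the positivity and the Dini continuity of $\nu$ from the convergence assertion of [7, Theorem 1.2(ii)].

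*Proposition 1:* Let $k=G$, let $\nu$ be any continuous probability density, and let $\mu_0$ be a bounded density with $\mu_0\ge\lambda>0$. Then the bounded solution of (1) satisfies $\|\rho_t\|_\infty\to0$.

**Proof.** By [7, Proposition 1.1, eq. (1.6) and Theorem 1.2], bounded data give a unique global solution that is uniformly bounded and satisfies $\dot F=-I$. Its field is uniformly log-Lipschitz, lies in $W^{1,2}$, and has bounded divergence $\rho$. So its flow preserves null sets, and along almost every trajectory [11]
$$\dot\mu=\mu(\nu-\mu),\qquad \frac d{dt}\frac1\mu=1-\frac\nu\mu .$$
Hence $\mu_t\ge(t+1/\lambda)^{-1}$. Since $\|E\|_2^2=2F$, it follows that $F=O(t^{-2})$. Interpolation with the $C^{1/2}$ bound on $E$ gives $\|E_t\|_\infty=O(t^{-c})$ for some $c\in(0,1)$.

Fix $\delta>0$ and put $\tau=t^{c/2}$. During $[t-\tau,t]$ all trajectories move by $O(t^{-c/2})$. For large $t$, the value of $\nu$ along each of them therefore stays within $\delta$ of its final value $\nu_1$. The first equation gives $\mu\le\nu_1+\delta+1/\tau$ at time $t$. If $\nu_1\ge2\delta$, the second gives
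$$1/\mu\le(\nu_1-\delta)^{-1}+(t+1/\lambda)e^{-\delta\tau}.$$
If $\nu_1<2\delta$, then $\rho\ge-2\delta$. Thus $\limsup\|\rho_t\|_\infty\le2\delta$. ■

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

In case (A), the bounds on $G$ give
$$|\nabla G(z)-\nabla G(z+y)|\le C|y|^\gamma\big(|z|^{1-d-\gamma}+|z+y|^{1-d-\gamma}\big).$$
Hence $\nabla k=\int(\nabla G-\nabla G(\cdot+y))J(y)\,dy$ converges in $L^p$ for $1<p<d/(d-1+\gamma)$.

In case (B), let $k_\varepsilon$ correspond to $J_\varepsilon=\min(J,1/\varepsilon)$. Then
$$\nabla k_\varepsilon(z)=\tfrac12\int\big(2\nabla G(z)-\nabla G(z+y)-\nabla G(z-y)\big)J_\varepsilon(y)\,dy$$
is integrable and has mean zero. We bound it by three contributions.

- The region $|y|<|z|/2$ gives at most $C|z|^{-1-d}|z|^{2-\alpha}$, by the bound on $\nabla^3G$.
- In the region $|y|\ge|z|/2$, the terms $\nabla G(z\pm y)$ with $|z\pm y|<|z|$ give at most $C|z|\,|z|^{-d-\alpha}$.
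- The remaining terms give at most $C|z|^{1-d}Q(|z|/2)$.

So $|\nabla k_\varepsilon(z)|\le C|z|J(z)$ uniformly in $\varepsilon$. Now write
$$\nabla k_\varepsilon*\mu(x)=\int\nabla k_\varepsilon(x-y)(\mu(y)-\mu(x))\,dy.$$
The left side tends to $\nabla k*\mu$ in $L^2$ by Parseval's identity. Since $\nabla k*\nu=\nabla G*L\nu$ is bounded, (7) follows. ■

### B. Proof of Lemma 2

We use a commutator argument in the manner of Constantin, E and Titi [9]. In this proof constants may depend on $\chi,g,\beta$ and a local bound for $\mu$.

Put $\Psi(N)=\int\min(1,N^2|z|^2)J$. This function is nondecreasing, and $\Psi(N)/N^2$ is nonincreasing with limit zero. Also $c\Psi(|n|)\le\psi(n)\le C\Psi(|n|)$. For the lower bound, write $j(|z|)$ as a superposition of indicators of centered balls $B_r$ and use
$$\int_{B_r}(1-\cos2\pi n\cdot z)\,dz\ge c|B_r|\min(1,r^2|n|^2).$$

First let $\chi,g,\beta$ be smooth, and denote spatial mollification by a superscript $\varepsilon$. Then
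$$\partial_t\mu^\varepsilon+\nabla\cdot(\mu^\varepsilon E^\varepsilon)=-\nabla\cdot\mathcal R,\qquad \mathcal R=(\mu E)^\varepsilon-\mu^\varepsilon E^\varepsilon .$$
The classical chain rule gives (8) for the mollified quantities, with the additional term $\int\mathcal R\cdot\nabla[\chi\beta'(\mu^\varepsilon/g)]$. Its size is at most $C\|\mathcal R\|_2(1+\|\nabla\rho^\varepsilon\|_2)$.

We have $\|\mathcal R\|_2\le C\sup_{|z|\le2\varepsilon}\|E-E(\cdot+z)\|_2$. By the monotonicity properties of $\Psi$,
$$\|\mathcal R\|_2^2\le C\sum_{n\neq0}\min(\varepsilon^2,|n|^{-2})\,\psi(n)^2|\hat\rho(n)|^2\le C\varepsilon^2\Psi(1/\varepsilon)\,\mathcal B(\rho).$$
Furthermore,
$$\varepsilon^2\Psi(1/\varepsilon)\|\nabla\rho^\varepsilon\|_2^2\le C\sum_n\Psi(1/\varepsilon)\min(\varepsilon^2|n|^2,1)|\hat\rho(n)|^2.$$
Each weight in the last sum is at most $\Psi(|n|)$ and tends to zero. So the additional term is bounded by $C(1+\mathcal B(\rho))$ and tends to zero whenever $\mathcal B(\rho)<\infty$. Its time integral vanishes in the limit.

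Let $P_\varepsilon$ be $P$ evaluated at $\mu^\varepsilon$. Then $\chi P_\varepsilon\to\chi P$ in $L^2$ and $\mathcal B(\chi P_\varepsilon)\le C(1+\mathcal B(\mu))$. Hence the convergence is also weak with respect to $\mathcal B$. Since $\mathcal B(\rho^\varepsilon-\rho)\to0$, the bilinear term converges. Dominated convergence now yields (8), integrated between any two positive times.

Lipschitz $\chi$ and $g$ are handled by mollification. For $\beta^\pm$, choose smooth $\beta_i$ with $\beta_i(1)=\beta_i'(1)=0$ and $0\le\beta_i''\uparrow(\beta^\pm)''$ almost everywhere. Then $\beta_i$ and $r\beta_i'-\beta_i$ converge locally uniformly on $[0,\infty)$, and the latter functions are $1$-Lipschitz. In both approximations the bilinear term converges by the same weak convergence argument. ■

### C. Proof of Lemma 3

For $t\ge1$ both $\mu$ and $F$ are bounded by $C$. Use (8) with $\chi=1$, $g=\nu+\delta$ and $\beta^+$. Put $H=\int h$ and $f=(\rho-\delta)_+$. By (5), $\mathcal B(f,\rho)\ge J_0\|f\|_2^2$. Where $f>0$ we have $\mu>g\ge\lambda$. Hence

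$$\dot H\le-J_0\|f\|_2^2+C\lambda^{-3/2}\|f\|_2I^{1/2}\le-\tfrac12J_0\|f\|_2^2+C\lambda^{-3}I. \tag{12}$$

By (9), $c\|f\|_2^2\le H\le\|f\|_2^2/\lambda$. Also $\|\rho\|_1=2\int\rho_+\le2\delta+2\|f\|_2$. Gronwall's inequality on $[t/2,t]$, together with $\dot F=-I$, gives (11).

For $\delta>0$, integrating (12) gives $\int_1^t\|f\|_2^2\le C\delta^{-3}$. The energy is nonincreasing, and $F\le C\|\rho\|_2^2\le C\|\rho\|_1$ after time $1$. So for $t\ge2$,
$$F(t)\le\frac C{t-1}\int_1^t\|\rho_s\|_1\,ds\le C\big(\delta+\delta^{-3/2}t^{-1/2}\big).$$
Choosing $\delta=t^{-1/5}$ gives $F(t)\le Ct^{-1/5}$. Now use (11) with $\delta=t^{-1/25}$. ■

### D. Proof of Lemma 4

Fix $x_0\in T$. Let $B_r$ be the ball of radius $r$ about $x_0$, and put
$$\nu_0=\nu(x_0),\qquad R=\frac\delta{1+\|\nabla\nu\|_\infty},\qquad u=\pm(\mu-\nu_0).$$
We use the minus sign only if $\nu_0\ge4\delta$. Let $S(r,a,m)$ denote the statement
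$$|\{x\in B_r:\ u(t,x)>a\}|\le e^{-m}\quad\text{for all }t\in[t_0-r,t_0].$$

*1) The iteration step:* We claim that there are constants $c_1\in(0,1)$ and $C_1\ge1$ with the following property. Suppose that $S(r,a,m)$ holds and that
$$m\ge C_1,\qquad\Lambda\ge1,\qquad 6m/\Lambda<r\le R,\qquad 2\delta\le a<a+2b\le3\delta.$$
Put $q=Q(e^{-m/(2d)})$ and $\varepsilon=c_1\delta/\Lambda$. Put $\Lambda_*=\Lambda$ in case (A) and $\Lambda_*=\Lambda/\varepsilon$ in case (B). If

$$qb\ge C_1\varepsilon^{-\gamma},\qquad \delta q\ge C_1\Lambda_*,\qquad \delta b^2\ge C_1e^{-2m}, \tag{13}$$

then $S(r',a+2b,2m)$ holds with $r'=r-6m/\Lambda$.

To prove the claim, apply Lemma 2 on $[t_0-r,t_0]$ with $\beta^\pm$, the constant $g=\nu_0\pm(a+b)\ge\delta$, and the weight
$$\chi=\exp\Big(-\Lambda\big(\max\{t_0-t,|x-x_0|\}-r'\big)_+\Big).$$
Then $f=(u-a-b)_+\le C$ and $cf^2\le h\le f^2/\delta$. The function $Y=\int\chi h$ satisfies

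$$\dot Y\le-\mathcal B(\chi f,u)+C\int\chi f+\frac\Lambda\delta\int\chi f^2(1+|E|). \tag{14}$$

Define
$$\Gamma(x,y)=(f(x)-f(y))(u(x)-u(y))\ge0,\qquad W=\iint_{|x-y|<\varepsilon}\chi(x)\,\Gamma(x,y)\,J(x-y)\,dx\,dy.$$

*2) The bilinear term:* Pairs with $|x-y|\ge\varepsilon$ contribute at most $CQ(\varepsilon)\int\chi f$ in absolute value to $\mathcal B(\chi f,u)$.

For $|x-y|<\varepsilon$ we have $|\chi(x)-\chi(y)|\le2\Lambda|x-y|\chi(x)$ and $\chi(y)\le3\chi(x)$. Order the pair so that $u(x)>u(y)$. Then $f(y)(u(x)-u(y))\le f(x)\Gamma^{1/2}$, and therefore
$$\begin{aligned}
\big((\chi f)(x)-(\chi f)(y)\big)(u(x)-u(y))
&\ge\chi(x)\big(\Gamma-2\Lambda|x-y|f(x)\Gamma^{1/2}\big)\\
&\ge\chi(x)\big(\tfrac12\Gamma-2\Lambda^2|x-y|^2f(x)^2\big).
\end{aligned}$$
The pairs ordered in this way carry at least a quarter of $W$. Using $\Lambda\le1/\varepsilon$ and (4), we obtain

$$\mathcal B(\chi f,u)\ge\tfrac18W-C\varepsilon^{-\gamma}\int\chi f. \tag{15}$$

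*3) The transport term:* In case (A) the field is bounded by Lemma 1. The last term of (14) is then at most $C\Lambda_*\delta^{-1}\int\chi f^2$.

In case (B) use (7). Since $\int_{|z|\ge\varepsilon}|z|J\le C/\varepsilon$, the same bound covers everything except the pairs with $|x-y|<\varepsilon$. For these we use
$$f(x)|u(x)-u(y)|\le\Gamma+f(x)\Gamma^{1/2},$$
which follows by considering $f(y)=0$ and $f(y)>0$ separately. Because $\Lambda/\delta=c_1/\varepsilon$, their contribution is at most
$$Cc_1\iint_{|x-y|<\varepsilon}\chi(x)\frac{|x-y|}\varepsilon\big(\Gamma+f(x)\Gamma^{1/2}\big)J(x-y)\le Cc_1\Big(W+\varepsilon^{-\gamma}\int\chi f\Big).$$
Here $C$ does not depend on $c_1$, and we fix $c_1$ so that $Cc_1\le1/16$. In both cases (14) and (15) now give

$$\dot Y\le-\tfrac1{16}W+C\varepsilon^{-\gamma}\int\chi f+C\Lambda_*\delta^{-1}\int\chi f^2. \tag{16}$$

*4) The gain from the effective charge:* Let $Z=\{y\in B_r:u(y)>a\}$. If $x\in B_{r-\varepsilon}$, $|x-y|<\varepsilon$ and $y\notin Z$, then $\Gamma(x,y)\ge f(x)(f(x)+b)$.

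For large $C_1$, a ball of radius $e^{-m/(2d)}$ has volume at least $e^{-m}\ge|Z|$. Since $j$ is nonincreasing, the worst case is that $Z$ is such a ball centered at $x$ (the rearrangement argument of [10, Lemma 6.1]). Thus
$$\int_{|x-y|<\varepsilon,\ y\notin Z}J(x-y)\,dy\ge C_0^{-2}\big(q-Q(\varepsilon)\big)\ge\tfrac12C_0^{-2}q .$$
The last inequality uses (4), (13) and $b\le1$.

Outside $B_{r-\varepsilon}$ we have $\chi\le e^{-5m}$, while $q\le Ce^m$ by (4). Hence
$$W\ge cq\int\chi f(f+b)-Ce^{-4m}.$$
For large $C_1$, the first two conditions in (13) now reduce (16) to $\dot Y\le Ce^{-4m}$. Also $Y(t_0-r)\le C\delta^{-1}e^{-6m}$. So $Y\le C\delta^{-1}e^{-4m}$ throughout $[t_0-r,t_0]$.

On $[t_0-r',t_0]\times B_{r'}$ we have $\chi=1$, and $h\ge cb^2$ wherever $u>a+2b$. At these times,
$$|\{x\in B_{r'}:u>a+2b\}|\le C\delta^{-1}b^{-2}e^{-4m}\le e^{-2m}$$
by the third condition in (13). This proves the claim.

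*5) Summing the steps:* Put $m_i=2^im_0$, $q_i=Q(e^{-m_i/(2d)})$ and $\theta=\delta e^{-m_0}$. On $B_R$, the inequality $u>2\delta$ implies $|\rho|>\delta$. So the hypothesis of the lemma gives $S(R,2\delta,m_0)$. For slopes $\Lambda_i$ to be chosen, set
$$\varepsilon_i=c_1\delta/\Lambda_i,\qquad b_i=C_1\varepsilon_i^{-\gamma}/q_i+(C_1/\delta)^{1/2}e^{-m_i}.$$
The first and third conditions in (13) then hold. The step can be repeated indefinitely if $m_0\ge C_1$ and

$$\Lambda_i\ge1,\qquad\delta q_i\ge C_1\Lambda_{*,i},\qquad\sum_i\frac{6m_i}{\Lambda_i}\le\frac R2,\qquad\sum_i2b_i\le\delta. \tag{17}$$

In case (A) take $\Lambda_i=\delta q_i/C_1$. By the monotonicity of $Q$,
$$\sum_i\frac{m_i}{q_i}\le2\int_{m_0/2}^\infty\frac{dm}{Q(e^{-m/(2d)})}=4d\int_0^{e^{-m_0/(4d)}}\frac{dr}{rQ(r)}.$$
By (2), this tends to zero as $m_0\to\infty$. In particular $q_i\ge m_i$ for large $m_0$, and so
$$b_i\le Cm_i^{\gamma-1}+C\delta^{-1/2}e^{-m_i}.$$
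Since $\gamma<1$, all of (17) holds for large $m_0$.

In case (B) we have $q_i\ge ce^{\alpha m_i/(2d)}$, and we take $\Lambda_i=q_i^{1/4}$. Then $\Lambda_{*,i}\le C\delta^{-1}q_i^{1/2}$ and $\varepsilon_i^{-\gamma}\le C\delta^{-2}q_i^{1/2}$. Consequently
$$\sum_i\frac{m_i}{\Lambda_i}\le Ce^{-\alpha m_0/(12d)},\qquad\sum_ib_i\le C\delta^{-2}e^{-\alpha m_0/(4d)}+C\delta^{-1/2}e^{-m_0}.$$
So (17) holds when $e^{m_0}=C\delta^{-12d/\alpha}$ with $C$ large. This gives the stated value of $\theta$.

Letting $i\to\infty$, we find $u(t_0)\le3\delta$ almost everywhere on $B_{R/2}$, and hence $\pm\rho_{t_0}\le4\delta$ there. In the omitted case $\nu_0<4\delta$ we have directly $-\rho\le\nu\le5\delta$ on $B_R$. Finitely many balls of radius $R/2$ cover $T$, which completes the proof. ■

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

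[2] M. Arbel, A. Korba, A. Salim, and A. Gretton. Maximum mean discrepancy gradient flow. In *Advances in Neural Information Processing Systems 32*, 2019.

[3] S. Boufadène and F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800.

[4] L. Caffarelli, F. Soria, and J. L. Vázquez. Regularity of solutions of the fractional porous medium flow. *J. Eur. Math. Soc.*, 15:1701–1746, 2013.

[5] L. Caffarelli and J. L. Vázquez. Nonlinear porous medium flow with fractional potential pressure. *Arch. Ration. Mech. Anal.*, 202:537–565, 2011.

[6] J. A. Carrillo, R. Guimarães, D. Padilla-Garza, and R. Shu. A variational approach to an anisotropic nonlocal porous medium equation with drift. arXiv:2611.24677, 2026.

[7] L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

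[8] A. Chodron de Courcel and M. Rosenzweig. Wasserstein gradient flows for Coulomb discrepancies. Preprint, 2026.

[9] P. Constantin, W. E, and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.*, 165:207–209, 1994.

[10] E. Di Nezza, G. Palatucci, and E. Valdinoci. Hitchhiker's guide to the fractional Sobolev spaces. *Bull. Sci. Math.*, 136:521–573, 2012.

[11] R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.*, 98:511–547, 1989.

[12] G. Foghem, D. Padilla-Garza, and M. Schmidtchen. Gradient flow solutions for porous medium equations with nonlocal Lévy-type pressure. arXiv:2311.15340.

[13] S. Hochreiter and K. Obermayer. Optimal kernels for unsupervised learning. In *Proc. International Joint Conference on Neural Networks*, 2005.

[14] Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

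[15] M. Rosenzweig, D. Slepčev, and L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.
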